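# Identification and Exact Imputation of Missing Data from Generic Deep Generators

Claude

*Autonomous unpublished manuscript*

***Abstract*—Generative imputation models a data row as $x=W\phi(z)$, where $z$ has dimension $k$ and $\phi$ is a network. We study when incomplete rows determine the missing values, for noiseless data with more than $k$ observed entries per row. Both the generator and the missingness mechanism are unknown. First, suppose that each column set in a given family is observed with positive probability, whatever the values of the row. One counting condition on this family is necessary and sufficient for the joint law of data and mask to be identified for every piecewise analytic network and almost every $W$. Self-masking is allowed and complete rows are not needed. For bounded data and observation probabilities with a known positive lower bound, an adversarial imputer is then consistent. Second, consider any analytic architecture with a linear last layer and $P$ degrees of freedom. For almost all weights and latent variables, $P+1$ suitably masked rows with $k+1$ entries each determine the matrix among all outputs of that architecture. Fewer than $P$ such rows do not. The guarantees concern global optima, and no efficient optimization method is claimed.**

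***Index Terms*—Missing data, imputation, deep generative model, missing not at random, identifiability**

## I. Introduction

Imputation has to draw conclusions about values that were never recorded, so it rests on assumptions. Likelihood methods [2] usually assume that the missingness is ignorable. Low-rank matrix completion [3] assumes that the rows lie in a subspace. Deep methods such as GAIN [4], MisGAN [5] and MIWAE [6] learn a nonlinear model from the incomplete data.

GANImputer [1] states its structural assumption directly: every row is the output of a generator at a low-dimensional latent variable. It trains the generator adversarially, finds a latent variable for each row, and fits both to the observed entries. It is intended for high missing rates and for data missing not at random (MNAR).

Its analysis leaves open whether the observed entries determine the missing ones. The bound in [1] involves the observation probabilities. Its complexity term does not tend to zero as rows are added with latent variables of constant size. There is also a general obstacle, since different MNAR models can have the same observed law [7]. Even an exact fit could impute wrong values.

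This paper answers the question for noiseless data from generic generators with latent dimension $k$.

- **Identification.** We characterize the families of observation patterns that identify the data law for every piecewise analytic network with a generic last layer (Theorem 1). The mechanism need only give these patterns positive probability and leave more than $k$ entries in each row. Competing laws need not be low-dimensional.
- **Consistency.** For bounded data, a one-sided adversarial loss gives consistent imputation. It uses a lower bound on the observation probabilities but no model for them (Theorem 2).
- **Exact recovery.** For every analytic architecture with a linear last layer, a counting condition on the mask makes every exact fit correct (Theorem 3). With $k+1$ entries per row, the least sufficient number of rows is $P$ or $P+1$, where $P$ is the number of degrees of freedom (Corollary 1).

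Section II reviews earlier work. Section III gives the model and the two objectives, and Section IV states the results. Section V contains examples and Section VI concludes. The proofs are in the appendices.

## II. Related Work

Identification under MNAR is usually obtained by restricting the mechanism. Nabi et al. [8] characterize full-law identification in graphical models. Ma and Zhang [9] and Xie et al. [10] treat deep latent variable models under assumptions on how the mask is generated. These works allow noisy data. We assume exact low dimension and impose no conditional independence on the mask.

The closest results concern subspaces. Pimentel-Alarcón et al. characterize the coordinate projections that determine a generic subspace [11]. They also show that $(k+1)(d-k)$ suitable rows with $k+1$ entries determine a generic rank-$k$ matrix with $d$ columns [12]. Generic unions of subspaces are treated in [13].

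For curved models, Ongie et al. [14] and Fan et al. [15] give heuristic counts of degrees of freedom. The guarantees in [16] use a tensor lifting. They need repeated patterns and a number of entries per row that grows with the rank of the lifted data. Tachella et al. [17] identify an unknown low-dimensional set from several generic measurement matrices. On a known variety, one generic linear measurement beyond the dimension gives generic uniqueness [18]. Neither result covers entry sampling, where different patterns share coordinates.

Our proofs use several known ideas. Lemma 1 comes from Mather's work on generic projections [19]. Comparing the tangent spaces of two solutions is Connelly's method in rigidity theory [20], used for low-rank completion in [21], [22]. Tanigawa [23] derived global rigidity from vertex redundancy. The rank formula in Lemma 3 is known [11], [24]. One-sided adversarial losses appear in domain adaptation [25]. We also use Rado's theorem [26] and Karger's sampling argument [27]. The main new steps are Lemma 2, Lemma 5 and the eigenvector argument for Theorem 3. They rely on the linear last layer, so they do not depend on the form of the hidden layers.

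## III. Imputation from Linked Patterns

### A. Motivation

Write $d$ and $k\ge1$ for the dimensions called $d_x$ and $d_z$ in [1]. Put $D=d-k$, and assume $D\ge2$ throughout. A row is

$$x=\mathcal G(z)=W\phi(z),\qquad \phi:\mathbb R^k\to\mathbb R^r,\quad W\in\mathbb R^{d\times r}. \tag{1}$$

A constant feature supplies an output bias. We observe a set $\Omega\subseteq[d]$ and the subvector $x_\Omega$. The set $\Omega$ may depend on all of $x$. "Almost every" refers to Lebesgue measure.

Call $\phi$ *regular* if it is smooth, with Jacobian of locally constant rank, on an open set of full measure. Networks whose activations have finitely many analytic pieces are regular, including ReLU networks. Indeed, on a connected open set, an analytic pre-activation is constant or meets the breakpoints in a closed null set. An analytic map on such a set also has constant rank outside a closed null set.

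### B. Linked Patterns

A *pattern* is a set of at least $k+1$ columns. Partition a family $\mathcal F$ of patterns into $t$ nonempty classes, and let $U_a$ be the union of the patterns in class $a$. The *cost* of the partition is

$$\sum_{a=1}^t(|U_a|-k). \tag{2}$$

The *rank* $\operatorname{rk}\mathcal F$ is the least cost of a partition, with $\operatorname{rk}\emptyset=0$. If $\mathcal F$ covers $[d]$, its *surplus* is

$$s(\mathcal F)=(\text{least cost of a partition with }t\ge2)-D,$$

with $s(\{[d]\})=\infty$. We call $\mathcal F$ **linked** if it covers $[d]$ and $s(\mathcal F)\ge1$.

To see the reason for this definition, try to assemble a false row from $t$ true rows, taking the columns $U_a$ from the $a$-th. There are $tk$ unknowns and $\sum_a|U_a|-d$ matching equations. The expected dimension of the false rows is therefore $d$ minus the cost. For a linked family it is less than $k$.

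### C. Adversarial Learning with One-Sided Discriminators

A joint law of $(x,\Omega)$ is *$\mathcal F$-positive* if $\mathbb P(\omega\subseteq\Omega\mid x)>0$ almost surely for each $\omega\in\mathcal F$. Suppose that these probabilities are at least a known $\alpha>0$. For a completion $\hat X$ of $n$ observed rows, define

$$\mathcal A(\hat X)=\max_{\omega\in\mathcal F}\ \sup_{\mathcal D}\ \frac1n\sum_{i=1}^n\Big[\alpha\,\mathcal D(\hat x_{i,\omega})-\mathbf 1\{\omega\subseteq\Omega_i\}\,\mathcal D(x_{i,\omega})\Big]. \tag{3}$$

The discriminator $\mathcal D:\mathbb R^\omega\to[0,1]$ ranges over 1-Lipschitz functions. Observed and imputed blocks generally have different laws under MNAR, and (3) permits this. It penalizes regions in which completed blocks outnumber observed blocks by a factor greater than $1/\alpha$.

### D. Joint Optimization of Generator and Latent Variable

An *analytic architecture* is a family $\mathcal G_\theta(z)=W\phi_u(z)$, with $\theta=(u,W)$ ranging over a Euclidean space. We require that $\phi_u(z)$ be real analytic in $(u,z)$ and that $\partial_z\phi$ have rank $k$ somewhere. Tanh, sigmoid, softplus, GELU and polynomial activations are allowed, at any depth.

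Let $\mathcal G_\theta(Z)$ have rows $\mathcal G_\theta(z_i)$, and let $M$ be the binary mask. The last stage of [1], with all parameters penalized, minimizes

$$\tfrac1n\|(X-\mathcal G_\theta(Z))\odot M\|_F^2+\lambda(\|Z\|_F^2+\|\theta\|^2). \tag{4}$$

Let $\rho_n$ be the maximal Jacobian rank of $(\theta,Z)\mapsto\mathcal G_\theta(Z)$. The number of *degrees of freedom* is

$$P=\max_n\,(\rho_n-nk).$$

It is at most the number of weights. It omits changes of weights that only reparametrize the latent space.

### E. Computational Complexity

By Lemma 3, linkedness can be tested by drawing a random $d\times k$ matrix and solving a linear system of size polynomial in $d$ and $|\mathcal F|$. We give no running-time bound for minimizing (3) or (4).

## IV. Theoretical Analysis

**Theorem 1.** *Let $\phi$ be regular, let $z$ have a density, and let $\mathcal F$ be a family of patterns covering $[d]$. Assume that $|\Omega|>k$ almost surely.*

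*(i) Suppose that $s(\mathcal F)\ge1$. For $W$ outside a null set depending only on $\phi$ and $d$, the following holds for every latent density and every mechanism. Let $\hat x$ be a random vector with $\hat x_\Omega=x_\Omega$, such that the law of $\hat x_\omega$ is absolutely continuous with respect to that of $x_\omega$ for each $\omega\in\mathcal F$. Then $\hat x=x$ almost surely. In particular, any $\mathcal F$-positive joint law with the true law of $(\Omega,x_\Omega)$ is the true joint law.*

*For the converse statements, let $z$ have a positive density, and let $\mathbb P(\Omega=\omega\mid x)>0$ almost surely for each $\omega\in\mathcal F$. Say that identification fails if some joint law has this same positivity property and the same observed law, but a different law of $x$.*

*(ii) If $s(\mathcal F)<0$, identification fails for almost every $W$ whenever $\phi$ is smooth with Jacobian of rank $k$ near some point.*

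*(iii) If $s(\mathcal F)=0$, the conclusion of (i) holds for $\phi(z)=z$. However, identification fails for a nonempty open set of $W$ whenever $\phi$ is smooth near $D$ points at which its values and first partial derivatives are linearly independent.*

The last hypothesis holds, for example, when $\phi$ lists the monomials of degree less than $2D$. Thus linkedness is exactly the condition that works for all regular generators.

Identification of the law also survives independent additive noise, provided that the noise does not affect the mask and has a known, nowhere vanishing characteristic function. One first deconvolves the observed law of each pattern.

**Theorem 2.** *In the setting of Theorem 1(i), let $(x_i,\Omega_i)$ be independent copies of $(x,\Omega)$. Suppose that $x$ lies in a compact set $\mathcal B$ and that $\mathbb P(\omega\subseteq\Omega\mid x)\ge\alpha>0$ for each $\omega\in\mathcal F$. Let $\hat X$ minimize (3), up to an error tending to zero, over completions with rows in $\mathcal B$. Then $\frac1n\|\hat X-X\|_F^2\to0$ almost surely.*

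The next result has no positivity assumption. It holds for all admissible masks at once, so the mask may be chosen after seeing the data.

**Theorem 3.** *Fix an analytic architecture with $P$ degrees of freedom. For almost every $(\theta,Z)$, the matrix $X=\mathcal G_\theta(Z)$ has the following property. Let $M$ be any mask in which row $i$ contains a set $\omega_i$ of $k+1$ observed columns, where*

*(a) the family $\{\omega_1,\dots,\omega_n\}$ is linked, and*

*(b) every $I\subseteq[n]$ with $\operatorname{rk}I:=\operatorname{rk}\{\omega_i:i\in I\}<D$ satisfies*

$$n-|I|>P\,\frac{D-\operatorname{rk}I}{D}. \tag{5}$$

*Then every matrix $\mathcal G_{\theta'}(Z')$ that agrees with $X$ on the mask equals $X$. Moreover, for each compact set of $(\theta',Z')$ there is a constant $C$, which also depends on $X$, such that on this set*

$$\|\mathcal G_{\theta'}(Z')-X\|_F\le C\,\|(\mathcal G_{\theta'}(Z')-X)\odot M\|_F. \tag{6}$$

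This applies to GANImputer's objective. Suppose that (4) is formed from $X+E$, where $\|E\|_F^2\le\lambda\le1$ and $\lambda>0$. Comparison with the true parameters shows that its global minimizers lie in a fixed ball and have masked residual $O(\sqrt\lambda)$. By (6), their imputation error is $O(\sqrt\lambda)$.

**Corollary 1.** *Fix an analytic architecture with $P$ degrees of freedom.*

*(i) For every $n\ge P+1$, some mask with exactly $k+1$ entries per row satisfies (a) and (b). It depends only on $n$, $d$ and $k$.*

*(ii) If $n<P$ and every row has at most $k+1$ observed entries, then for almost every $(\theta,Z)$ the architecture produces infinitely many completions.*

*(iii) Let each row, independently with probability $\alpha$, reveal $k+1$ uniformly chosen entries. Let an adversary who sees $X$ reveal further entries, so that every row has at least $k+1$. If $0<\varepsilon\le1$ and*

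$$\alpha n\ge\max\{(1+\varepsilon)P,\ C\varepsilon^{-2}kd\ln d\}$$

*for an absolute constant $C$, then (a) and (b) hold with probability at least $1-1/d$.*

## V. Examples

The following examples are calculations. No experiments were run.

**Two blocks.** Two patterns that cover $[d]$ and share $o$ columns have surplus $o-k$. They are linked exactly when they share at least $k+1$ columns. For a linear generator, $k$ suffice.

**A nonlinear ambiguity.** Let $z$ be uniform on $[0,2\pi]$ and $x=(\cos z,\cos(z-a),\cos(z-b))$. Observe $\{1,2\}$ or $\{1,3\}$, independently of $x$. The surplus is zero, and replacing $b$ by $-b$ leaves the observed law unchanged. Adding the pattern $\{2,3\}$ makes the family linked.

**Genericity is needed.** Let $k=1$, and let the generated curve contain the $d$ segments $\{v\mathbf 1+e_j:0\le v\le1\}$. On a pattern that omits column $j$, the segment $\{v\mathbf 1\}$ looks like the $j$-th of these. By Lemma 4, no family of incomplete patterns identifies this law. After almost any linear change of coordinates, every linked family does.

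**The GANImputer architecture.** The widths $[k,d,2d,d]$ of [1], with tanh activations and no biases, give $kd+4d^2$ weights. For $d=33$ and $k=3$ this is 4455. Hence 4456 suitably masked rows with four entries each determine a generic output matrix, at a missing rate of about 88%.

## VI. Conclusions

For noiseless data with a generic last layer, low latent dimension can replace a model of the missingness mechanism. Under positivity, linked patterns are exactly those for which this works for every regular generator. For analytic architectures, one sparsely observed row beyond the number of degrees of freedom gives exact recovery. We have not obtained a rate in Theorem 2, an explicit constant in (6), or an efficient algorithm. Theorem 3 does not cover ReLU networks.

## Appendix A: Generic Last Layers

**Lemma 1** (after [19]). *Let $F(w,q)$ be a smooth map from $\mathbb R^m\times\mathcal Q$ to a Euclidean space, where $\mathcal Q$ is a manifold. For almost every $w$, we have $\operatorname{Im}\partial_wF\subseteq\operatorname{Im}\partial_qF$ at every $q$ with $F(w,q)=0$.*

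*Proof.* For each set $I$ of components, the points where $F_I=0$ and $dF_I$ is onto form a manifold $\mathcal Z_I$. By Sard's theorem, almost every $w$ is a regular value of all the projections $\mathcal Z_I\to\mathbb R^m$. At a zero $(w,q)$, choose $I$ so that the rows of $dF_I$ form a basis of the row space of $dF$. The tangent space of $\mathcal Z_I$ there is $\ker dF$, and it projects onto $\mathbb R^m$. This is the claim. ∎

**Lemma 2.** *Let $\mathcal M_1,\dots,\mathcal M_t$ be smooth submanifolds of $\mathbb R^r$, and let $U_1,\dots,U_t\subseteq[d]$ have union $U$. For almost every $W$, the set of $(y,h_1,\dots,h_t)\in\mathbb R^U\times\prod_a\mathcal M_a$ with pairwise distinct $h_a$ and*

$$(Wh_a)_{U_a}=y_{U_a}\qquad(a=1,\dots,t) \tag{7}$$

*is empty or a manifold of dimension $|U|-\sum_a(|U_a|-\dim\mathcal M_a)$.*

*Proof.* Let $F$ be the difference of the two sides of (7), and let $q=(y,h_1,\dots,h_t)$. Take $W$ as in Lemma 1 and fix a solution. It suffices to show that $\partial_qF$ is onto.

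The orthogonal complement $\mathcal S$ of its image consists of the tuples $(\beta_1,\dots,\beta_t)$ of vectors in $\mathbb R^d$ such that

$$\operatorname{supp}\beta_a\subseteq U_a,\qquad \beta_a\perp W\,T_{h_a}\mathcal M_a,\qquad \textstyle\sum_a\beta_a=0.$$

By Lemma 1, each such tuple also annihilates the image of $\partial_WF$. This means that $\sum_a\beta_ah_a^\top=0$. So for each coordinate $c$, the tuple $(h_{a,c}\beta_a)_a$ again belongs to $\mathcal S$.

By iteration, $(f(h_a)\beta_a)_a\in\mathcal S$ for every polynomial $f$. Choose $f$ equal to one at $h_a$ and zero at the other points. The sum condition gives $\beta_a=0$. Hence $\mathcal S=0$. ∎

For $J\in\mathbb R^{d\times k}$, let $N_U(J)$ be the space of vectors supported on $U$ and orthogonal to the columns of $J$.

**Lemma 3.** *Almost every $J$ has nonzero $k\times k$ minors and satisfies, for every family $\mathcal F$ of patterns,*

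$$\dim\sum_{\omega\in\mathcal F}N_\omega(J)=\operatorname{rk}\mathcal F. \tag{8}$$

*Call such a $J$ generic. For generic $J$, a covering family $\mathcal F$ is linked if and only if every linear map $N_{[d]}(J)\to\mathbb R^d$ that acts as a scalar on each $N_\omega(J)$, $\omega\in\mathcal F$, acts as one scalar throughout.*

*Proof.* If the minors are nonzero, then $\dim N_{U_a}=|U_a|-k$. So every cost bounds the left side of (8) from above.

Let $U=\bigcup\mathcal F$. The solutions $(y,(z_\omega))$ of the equations $y_\omega=(Jz_\omega)_\omega$, with $y\in\mathbb R^U$, form a vector space of dimension $|U|-\dim\sum N_\omega$. On a dense open subset of this space, equality among the $z_\omega$ defines one fixed partition. The solutions with this partition are those of Lemma 2, with $W=J$ and $\mathcal M_a=\mathbb R^k$. So the dimension is also $|U|$ minus the cost of this partition. This proves (8).

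Let $\mathcal F$ be linked. By (8), the spaces $N_\omega$ span $N_{[d]}$. Group the patterns by their scalar. Distinct eigenspaces are independent, so the ranks of the groups sum to at most $D$. Two or more groups would give a partition with $t\ge2$ and cost at most $D$, which is impossible.

If $s(\mathcal F)\le0$, a partition with $t\ge2$ attains $\operatorname{rk}\mathcal F$. By (8), its spaces $N_{U_a}$ are independent, so they can be given different scalars. ∎

## Appendix B: Proofs for Theorems 1 and 2

**Proof of Theorem 1(i).** By the constant rank theorem, almost all of $\mathbb R^k$ is covered by countably many open sets on which $\phi$ is a submersion onto a submanifold $\mathcal M_l$, of dimension $k_l\le k$. Assign each point of $\bigcup_l\mathcal M_l$ to a manifold of least dimension containing it, breaking ties by index. Let $E_l$ be the set of points assigned to $\mathcal M_l$, and let $\mu$ be the law of $h=\phi(z)$.

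A subset of $E_l$ with zero $k_l$-dimensional volume is $\mu$-null. Indeed, it misses the manifolds of smaller dimension and has zero volume in the others, and submersions preserve absolute continuity.

Take $W$ satisfying Lemma 2 for all the countably many finite lists of manifolds $\mathcal M_l$ and column sets. We discard two kinds of points.

First, discard $h\in E_l$ if $(Wh)_\omega=(Wh')_\omega$ for some $|\omega|>k$ and some $h'\ne h$ in a manifold $\mathcal M_{l'}$. By Lemma 2 with $U_1=U_2=\omega$, such pairs have dimension $k_l+k_{l'}-|\omega|<k_l$. These points are therefore $\mu$-null.

Second, consider a partition of $\mathcal F$ with $t\ge2$, and indices $l_1,\dots,l_t$. Choose $b$ for which $k_*=k_{l_b}$ is largest. The solutions of (7) with distinct $h_a\in\mathcal M_{l_a}$ have dimension at most

$$d-(D+1)-t(k-k_*)<k_*.$$

Discard the points of $E_{l_b}$ that occur as $h_b$ in such a solution. They are also $\mu$-null.

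Let $\mathcal H$ be a $\sigma$-compact set of remaining points with $\mu(\mathcal H)=1$. By absolute continuity, almost surely there is, for every $\omega\in\mathcal F$, a point $h_\omega\in\mathcal H$ with $\hat x_\omega=(Wh_\omega)_\omega$. Partition $\mathcal F$ by equality of these points. If there were two or more classes, one of the points would have been discarded. Hence $\hat x=Wh'$ for a single $h'\in\mathcal H$. Since $(Wh')_\Omega=(Wh)_\Omega$ and $h\in\mathcal H$ almost surely, we get $h'=h$.

For the last assertion, take an $\mathcal F$-positive law with the true observed law. Couple it with the true law so that $\Omega$ is shared and $\hat x_\Omega=x_\Omega$. If $\mathbb P(x_\omega\in B)=0$, then $\mathbb P(\hat x_\omega\in B,\ \omega\subseteq\Omega)=0$. Positivity gives $\mathbb P(\hat x_\omega\in B)=0$, so the first assertion applies. ∎

**Lemma 4.** *Make the assumptions of the converse statements in Theorem 1. Let $V\subseteq\mathbb R^k$ be open and $y:V\to\mathbb R^d$ continuous. For each $\omega\in\mathcal F$, let $\tau_\omega$ be a diffeomorphism from $V$ onto an open set where $\mathcal G$ is continuous, with $y(v)_\omega=\mathcal G(\tau_\omega v)_\omega$. If $y(v_0)\ne\mathcal G(\tau_{\omega_0}v_0)$ for some $v_0$ and $\omega_0$, then identification fails.*

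*Proof.* Shrink $V$ so that $y(V)$ and $\mathcal G(\tau_{\omega_0}V)$ are disjoint. We may assume that $\Omega$ depends on $z$ only through $x$. The measures $B\mapsto\mathbb P(z\in\tau_\omega B,\ \Omega=\omega)$ then have almost everywhere positive densities on $V$. Let $\eta$ have half their minimum as its density.

For $\omega\in\mathcal F$, replace $Q_\omega=\mathbb P(x\in\cdot,\ \Omega=\omega)$ by

$$Q'_\omega=Q_\omega-(\mathcal G\circ\tau_\omega)_*\eta+y_*\eta.$$

The $\omega$-marginal is unchanged. Also $\frac12Q_\omega+y_*\eta\le Q'_\omega\le Q_\omega+y_*\eta$, so positivity is preserved. The probability that $x\in\mathcal G(\tau_{\omega_0}V)$ strictly decreases. ∎

**Proof of Theorem 1(ii) and (iii).** Let $s=s(\mathcal F)\le0$, and take a partition with $t\ge2$ and cost $D+s$. Each class costs at least one, so $t\le D$ and every $U_a\ne[d]$. For generic $J$, the spaces $N_{U_a}(J)$ are independent by (8).

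Suppose that $\mathcal G$ is smooth near points $c_1,\dots,c_t$, that $d\mathcal G(c_a)=J$, and that $\mathcal G(c_a)$ agrees on $U_a$ with one vector $y_0$. For a small neighborhood $O_a$ of $c_a$, the set

$$\mathcal C_a=\{y:\ y_{U_a}=\mathcal G(v)_{U_a}\text{ for some }v\in O_a\}$$

is a manifold with normal space $N_{U_a}(J)$ at $y_0$. On it, $v=\tau_a(y)$ is a smooth function of $y$, and $d\tau_a\circ J$ is the identity at $y_0$.

Near $y_0$ these manifolds meet transversally in a manifold $\mathcal C$ of dimension $k-s$. Its tangent space at $y_0$ contains $\operatorname{Im}J$. Take a small $k$-dimensional disc in $\mathcal C$, close to $y_0$ and with tangent close to $\operatorname{Im}J$. Every $\tau_a$ maps this disc diffeomorphically onto an open set. Lemma 4 applies if the disc contains a point $y$ with $y\ne\mathcal G(\tau_ay)$ for some $a$.

For (ii), take every $c_a$ equal to a point $z_0$ where $d\phi$ has rank $k$, with a common neighborhood $O$, and put $y_0=\mathcal G(z_0)$. Then $J=W\,d\phi(z_0)$ is generic for almost every $W$. Since $\dim\mathcal C>k$, the disc can be chosen through a point outside $\mathcal G(O)$.

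For (iii), take the $c_a$ among the given $D$ points, and choose $j_a\notin U_a$. By linear independence, some $W_0$ gives $\mathcal G(c_a)=e_{j_a}$ and $d\mathcal G(c_a)=J$ for all $a$. Take $y_0=0$, which differs from each $\mathcal G(c_a)$. By the implicit function theorem, the construction persists for all $W$ near $W_0$.

Finally, let $s=0$ and $\phi(z)=z$, with $W$ generic. Almost surely $\hat x$ is orthogonal to every $N_\omega(W)$, $\omega\in\mathcal F$. By (8), $\hat x\in\operatorname{Im}W$, and its observed entries force $\hat x=x$. ∎

**Proof of Theorem 2.** Almost surely, the empirical law of $(x_i,\Omega_i)$ converges to the true law, uniformly over the test functions in (3). On this event $\mathcal A(X)\to0$, and therefore $\mathcal A(\hat X)\to0$.

The empirical laws of $(x_i,\hat x_i,\Omega_i)$ are supported on one compact set. Let $(x,\hat x,\Omega)$ have the law of any weak limit point. Then $(x,\Omega)$ has the true law and $\hat x_\Omega=x_\Omega$. After rescaling the discriminator, (3) gives

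$$\alpha\,\mathbb E\,\mathcal D(\hat x_\omega)\le\mathbb E\,\mathcal D(x_\omega)$$

for every bounded nonnegative Lipschitz $\mathcal D$. Thus the law of $\hat x_\omega$ is at most $1/\alpha$ times that of $x_\omega$. Theorem 1(i) gives $\hat x=x$. Every limit point of the mean squared error is therefore zero. ∎

## Appendix C: Proof for Theorem 3

From now on, patterns have size $k+1$. Let $\nu_\omega(J)\in N_\omega(J)$ be the vector of signed $k\times k$ minors of the rows $\omega$ of $J$. It is polynomial in $J$. For any $J$ of rank $k$, these vectors span $N_{[d]}(J)$, as one sees by adjoining one row at a time to a nonzero minor.

For a given $\theta$, put

$$J(z)=\partial_z\mathcal G_\theta(z),\qquad \nu_\omega(z)=\nu_\omega(J(z)),\qquad a_\omega(z)=\partial_\theta\mathcal G_\theta(z)^\top\nu_\omega(z).$$

Let $\mathcal E_{\mathcal F}(\theta)$ be the span of all $a_\omega(z)$ with $\omega\in\mathcal F$ and $z\in\mathbb R^k$. Let $e(\mathcal F)=\max_\theta\dim\mathcal E_{\mathcal F}(\theta)$. A nonzero analytic minor vanishes only on a null set, so almost every $\theta$ attains this maximum. Write $\mathcal E(\theta)$ when $\mathcal F$ contains all patterns.

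Let $\Psi(\theta,Z)=\mathcal G_\theta(Z)$, and let $\Phi$ retain only the entries $\omega_i$ of row $i$. For almost every $(\theta,Z)$, all the matrices $J(z_i)$ are generic. Factoring out the derivatives in the $z_i$ gives

$$\begin{aligned}\operatorname{rank}d\Phi&=nk+\dim\operatorname{span}\{a_{\omega_i}(z_i):i\le n\},\\ \operatorname{rank}d\Psi&=nk+\dim\operatorname{span}\{a_\omega(z_i):i\le n,\ \text{all }\omega\}.\end{aligned} \tag{9}$$

In particular, $P=\max_\theta\dim\mathcal E(\theta)$.

**Lemma 5.** *Every analytic architecture satisfies $e(\mathcal F)\ge P\operatorname{rk}(\mathcal F)/D$.*

*Proof.* By Lemma 3, we may pass to a subfamily of the same rank whose vectors $\nu_\omega$ are independent at a generic matrix $J_0$. Put $b=D-|\mathcal F|$, and fix $\theta=(u,W)$ with $\dim\mathcal E(\theta)=P$.

Let $\mathbb K$ be the field of fractions of the real analytic functions on $\mathbb R^k$. Regard $J=J(\cdot)$ as a matrix of rank $k$ over $\mathbb K$. The quotient $Q=\mathbb K^d/\operatorname{Im}J$ has dimension $D$ over $\mathbb K$. The classes of the functions $\partial_\theta\mathcal G_\theta(\cdot)\,\delta$, with $\delta$ real, form a real subspace $H\subseteq Q$ of dimension $P$.

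For a $\mathbb K$-subspace $Y\subseteq Q$, put $g(Y)=\dim_{\mathbb R}(H\cap Y)$. Then

$$g(Y)+g(Y')\le g(Y\cap Y')+g(Y+Y'),\qquad g(0)=0,\quad g(Q)=P. \tag{10}$$

For an invertible $d\times d$ matrix $A$, define

$$Y_A=\{v\in Q:\ \nu_\omega(AJ)^\top Av=0\text{ for all }\omega\in\mathcal F\}.$$

If $A$ is real, the linear change of parameters $(u,W)\mapsto(u,AW)$ multiplies the generator by $A$. Hence $\dim\mathcal E_{\mathcal F}(u,AW)=P-g(Y_A)$, and

$$g(Y_A)\ge P-e(\mathcal F). \tag{11}$$

We claim that for every $Y$, some real invertible $A$ gives

$$\dim Y_A=b,\qquad \dim(Y\cap Y_A)=\max(0,\dim Y+b-D). \tag{12}$$

First allow entries in $\mathbb K$. Choose an invertible $A_0$ with $A_0J=J_0$, so that $\dim Y_{A_0}=b$. Invertible matrices $B$ with $BJ=J$ induce all automorphisms of $Q$, and $Y_{A_0B}=B^{-1}Y_{A_0}$. So some $A_0B$ satisfies (12).

Condition (12) says that the forms defining $Y_A$ have maximal rank on $Q$ and on $Y$. Together with invertibility, it therefore holds wherever a certain nonzero polynomial in $A$, with coefficients in $\mathbb K$, does not vanish. Since $\mathbb R$ is infinite, this polynomial cannot vanish at every real matrix. The claim follows.

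Start with $Y=0$ and repeat the following step $D$ times. Choose a real $A$ satisfying (12). If $\dim Y+b<D$, replace $Y$ by $Y+Y_A$. Otherwise replace it by $Y\cap Y_A$.

In the first case the two spaces meet in zero, and in the second their sum is $Q$. By (10) and (11), the change in $g(Y)$ is at least $P-e(\mathcal F)$ in the first case and at least $-e(\mathcal F)$ in the second.

Each step adds $b$ to $\dim Y$ modulo $D$, and $\dim Y$ stays below $D$. So the process ends at $Y=0$, and the second case occurs exactly $b$ times. Summing the changes gives $0\ge(D-b)P-D\,e(\mathcal F)$. ∎

**Proof of Theorem 3.** There are finitely many masks, so we may fix one. We may also ignore the entries outside the sets $\omega_i$.

*Step 1: every row is redundant.* Rado's theorem [26] says that finite sets of vectors $S_1,\dots,S_m$ contain $P$ independent vectors, at most one from each set, provided that

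$$\dim\operatorname{span}\bigcup_{i\in I}S_i+m-|I|\ge P\qquad\text{for all }I\subseteq[m].$$

Fix a $\theta$ attaining all the values $e(\mathcal F)$, and delete any row $i_0$. For each other row, let $S_i$ be a finite set of vectors $a_{\omega_i}(z)$ that spans all vectors of this form.

If $\operatorname{rk}I=D$, Lemma 5 gives Rado's condition. Otherwise, (5) and Lemma 5 give $n-|I|>P-e(\{\omega_i:i\in I\})$. Both sides are integers, so the condition holds with $m=n-1$. By analyticity, for almost every $(\theta,Z)$,

$$\operatorname{span}\{a_{\omega_i}(z_i):i\ne i_0\}=\mathcal E(\theta). \tag{13}$$

*Step 2: there are countably many completions.* Apply Lemma 1 to $F(w,q)=\Phi(w)-\Phi(q)$. Almost every point has maximal rank. So for almost every $(\theta,Z)$, every $(\theta',Z')$ in the same fiber of $\Phi$ satisfies

$$\operatorname{Im}d\Phi(\theta',Z')=\operatorname{Im}d\Phi(\theta,Z). \tag{14}$$

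By (9) and (13), this space has dimension $nk+P$, the largest rank that $d\Psi$ can have. Near each point of the fiber, $d\Phi$ and $d\Psi$ therefore have constant rank and the same kernel. Thus $\Psi$ is locally constant on the fiber and takes countably many values there.

By (13), the same argument applies to the matrix with row $i_0$ deleted.

*Step 3: a completion gives eigenvector equations.* Let $X'=\Psi(\theta',Z')$ be a completion, and fix a column $c$. For any column $j$, differentiate the last layer along $(I+\tau e_je_c^\top)W'$ at $\tau=0$. This shows that the masked matrix with rows $x'_{ic}e_j$ lies in $\operatorname{Im}d\Phi(\theta',Z')$. The same holds for $X$ at $(\theta,Z)$.

By (14), the difference of these matrices lies in $\operatorname{Im}d\Phi(\theta,Z)$. Let $\delta_j$ be the weight component of a preimage, and let $L$ have rows $\delta_j^\top$. Pairing row $i$ with $\nu_{\omega_i}(z_i)$ removes the latent component and gives

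$$L\,a_{\omega_i}(z_i)=(x'_{ic}-x_{ic})\,\nu_{\omega_i}(z_i)\qquad(i=1,\dots,n). \tag{15}$$

Coordinate $c$ of the right side is always zero. If $c\in\omega_i$, then $x'_{ic}=x_{ic}$. Otherwise $c$ is outside the support of $\nu_{\omega_i}$. By (13), coordinate $c$ of $L$ vanishes on all of $\mathcal E(\theta)$.

*Step 4: the equations extend to every latent point.* We claim that for almost every $(\theta,Z)$, every such $L$ satisfies

$$L\,a_{\omega_i}(z)\wedge\nu_{\omega_i}(z)=0\qquad\text{for all }i\text{ and all }z\in\mathbb R^k. \tag{16}$$

Fix $i=i_0$. The set of $(\theta,Z)$ where the claim fails is the projection of a locally closed set in the variables $(\theta,Z,\theta',Z',L,z)$. It is therefore $\sigma$-compact and measurable.

Now fix $\theta$ and the $z_i$ with $i\ne i_0$, outside a null set. By (13) and (15), the restriction of $L$ to $\mathcal E(\theta)$ is determined by the rows of $X'$ other than $i_0$. By Step 2, this restriction lies in a countable set that does not depend on $z_{i_0}$.

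For each member of that set, the left side of (16) is analytic in $z$. It vanishes identically or only on a null set. By (15), it vanishes at $z_{i_0}$ for the member that actually occurs. So the exceptional values of $z_{i_0}$ form a null set, and Fubini's theorem proves the claim.

*Step 5: uniqueness.* Fix a row $m$ and consider the linear map

$$\Lambda(\nu)=L\,\partial_\theta\mathcal G_\theta(z_m)^\top\nu\qquad\text{on }N_{[d]}(J(z_m)).$$

By (16), every $\nu_{\omega_i}(z_m)$ is an eigenvector. The patterns are linked, so Lemma 3 shows that $\Lambda$ is a scalar.

Some pattern $\omega_i$ contains $c$, and coordinate $c$ of $\nu_{\omega_i}(z_m)$ is nonzero. Coordinate $c$ of $\Lambda$ vanishes by Step 3, so the scalar is zero. Equation (15) now gives $x'_{mc}=x_{mc}$. Since $m$ and $c$ were arbitrary, $X'=X$.

*Step 6: stability.* Take constant-rank coordinates near a point of the fiber. By Step 2, both $\Phi$ and $\Psi$ depend only on the coordinates transverse to the fiber, and $\Phi$ is an immersion in them. This gives (6) near that point. Finitely many such neighborhoods cover the part of the fiber in a given compact set. On the rest of that set, the masked residual is bounded away from zero and $\Psi$ is bounded. ∎

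## Appendix D: Proof for Corollary 1

**Part (ii).** In the second line of (9), one generic row contributes dimension $D$. This is because the $W$-component of $\partial_\theta\mathcal G^\top\nu$ is $\nu\phi(z)^\top$, and $\phi(z)\ne0$. In particular $P\ge D$. Each further generic row raises the dimension until it reaches $P$.

Since $D\ge2$ and $n<P$, we get

$$\operatorname{rank}d\Psi\ge nk+n+1.$$

The masked map has rank at most $n(k+1)$. At almost every point both ranks are locally constant, so $\Psi$ is nonconstant along the local fiber of the masked map.

**Part (i).** Put the same $k-1$ columns in every pattern. The other two columns of each pattern form an edge of a multigraph on $D+1$ vertices. We construct a 2-connected multigraph with $n$ edges in which every set of $v\ge2$ vertices spans at most $(v-1)n/D$ edges.

Since $n>D$, we can write $n=aD+(D+b)$ with $a\ge0$ and $1\le b\le D$. If $b=1$, start with a cycle through all the vertices. If $b\ge2$, start with a cycle on vertices $1,\dots,D$. Join the remaining vertex, the hub, to each $j$ with $\lfloor jb/D\rfloor>\lfloor(j-1)b/D\rfloor$. Both graphs are 2-connected.

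In each graph, $v$ vertices span at most $(v-1)(1+b/D)$ edges. This is immediate for the first graph. In the second, the whole vertex set gives equality, and the cycle satisfies the bound because $b\ge2$. Other sets without the hub span forests. For the remaining sets, sum over the arcs of the cycle that they contain. An arc with $\ell$ vertices contributes $\ell-1$ cycle edges and at most $\ell b/D+1$ edges to the hub. Adding $a$ spanning trees completes the construction.

Summing the density bound over the classes of a partition gives $|I|\le n\operatorname{rk}(I)/D$. Since $n>P$, this implies (5).

For (a), partition the distinct edges into $t\ge2$ classes with vertex sets $V_a$. The incidence graph between classes and vertices is connected. It is not a tree, since a vertex shared by two classes would then be a cut vertex. Hence $\sum_a|V_a|\ge t+D+1$, and the cost $\sum_a(|V_a|-1)$ is at least $D+1$.

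**Part (iii).** Let $\omega_i$ be the uniform pattern whenever row $i$ has one. We follow Karger's argument [27]. By Lemma 3, $\operatorname{rk}$ is the rank function of a matroid of rank $D$ on the $m=\binom d{k+1}$ patterns. For a flat $F$, let $q(F)$ be the fraction of patterns outside it. Every basis has at least $D-\operatorname{rk}F$ elements outside $F$. Averaging a basis over column permutations gives

$$q(F)\ge(D-\operatorname{rk}F)/D. \tag{17}$$

For $1\le t\le D$, we count the flats with $q(F)\le t/D$. Start from the empty flat. Repeatedly add a uniform pattern outside the current flat and take the closure, until the corank is $t$. By (17), the result lies in a given $F$ of this kind with probability at least

$$\prod_{j=t+1}^D(1-t/j)=\binom Dt^{-1}.$$

A flat of corank $t$ lies in at most $(m+1)^t$ flats. So the count is at most $\binom Dt(m+1)^t\le d^{(k+2)t}$.

For a proper flat $F$, put $t=\lceil Dq(F)\rceil\le2Dq(F)$. The number of uniform patterns drawn outside $F$ is binomial with mean $\alpha nq(F)$. By Chernoff's bound, it is at most $\alpha nq(F)/(1+\varepsilon)$ with probability at most $\exp(-\varepsilon^2\alpha nt/(16D))$. For large $C$, these probabilities sum over all proper flats to at most $d^{-3}$. Outside this event, (17) and $\alpha n\ge(1+\varepsilon)P$ give (5).

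For (a), fix a column $j$. Repeat the union bound on $[d]\setminus\{j\}$, with rank $D-1$ and sampling probability $\alpha(D-1)/d$. Except with probability $d^{-3}$, the patterns avoiding $j$ have rank $D-1$. Suppose that this holds for every $j$. Then the family covers $[d]$.

Consider a partition with $t\ge2$ and cost at most $D$. The patterns avoiding $j$ have rank at most $\sum_a(|U_a\setminus\{j\}|-k)$. If some $j$ lies in two of the sets $U_a$, this sum is at most $D-2$. If the sets are disjoint, it equals $d-1-tk<D-1$. Both cases are impossible, so the family is linked. The total failure probability is at most $(d+1)d^{-3}\le1/d$. ∎
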